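# Edgeworth Expansions for Markovian U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a one-term Edgeworth expansion with remainder $O(n^{-1})$ for U-statistics of degree two of an aperiodic regenerative Markov chain. This sharpens the Berry–Esseen theorem of Bertail and Clémençon and answers a question left open in their work. Cramér's condition is imposed only on the linear part. The moment conditions on the regeneration blocks have order 2 for the length, 4 for the linear part, 2 for the interaction between blocks and 4/3 for the interaction within a block, and we show that none of these exponents can be lowered. As an application, a fixed-length regenerative block-bootstrap has accuracy $O_{\mathbb P}(n^{-1})$ for the standardized statistic and $O_{\mathbb P}(n^{-1+\varepsilon})$ for the studentized one.

**Keywords and phrases:** Markov chain, regeneration, U-statistics, Edgeworth expansion, Cramér condition, block-bootstrap.

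**AMS Subject Classification:** 62E20, 62M05, 60F05.

## 1 Introduction

For independent data, the second-order theory of U-statistics is well developed. Bickel, Götze and van Zwet [5] obtained a two-term Edgeworth expansion under an eigenvalue condition; see [6] for later progress. Bentkus, Götze and van Zwet [1] reached the remainder $O(n^{-1})$ under Cramér's condition on the linear part, and Jing and Wang [11] reached $o(n^{-1/2})$ under minimal moments.

Less is known under dependence. Loh [13] proved an expansion with remainder $o(n^{-1/2})$ for weakly dependent observations. Jirak and Wu [12] recently obtained Berry–Esseen bounds of order $n^{-1/2}$ for studentized U-statistics with Lipschitz kernels. For regenerative chains, Berry–Esseen bounds [7, 9] and expansions [2, 14] are available for sample means.

Bertail and Clémençon [4] carried the regenerative method over to U-statistics. Their most precise distributional result, Theorem 12 of [4], is a normal approximation with error $O(n^{-1/2})$. At the end of their §3.3 they leave open the problem of an expansion up to $O(n^{-1})$. In their Remark 17 they note that second-order accuracy of the bootstrap remains unproved for the same reason. The obstacle is that the usual partitioning argument calls for a local expansion of the joint law of a U-statistic and a lattice sum.

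The aim of this paper is to solve that problem without such a local expansion. We condition on all regeneration times and on most of the blocks, leaving a small proportion of blocks of prescribed lengths random. These blocks provide enough smoothness to make the distribution function linear in the quadratic part of the statistic, up to $O(n^{-1})$. The linearized expression has an explicit generating function. Three ideas are borrowed: smoothing through conditional characteristic functions, in the spirit of Götze and Hipp [8]; splitting the sample according to the frequency, as in van Zwet [18]; and the data-dependent frequency cut-off of [1].

Section 2 fixes the framework. Section 3 states the expansion and the optimality of its moment conditions. Section 4 treats studentization and the bootstrap. All proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation and regeneration blocks

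Let $X$ be an aperiodic positive Harris chain with initial law $\nu$, invariant probability $\mu$ and accessible atom $A$; see [15]. As in [4], chains satisfying a one-step minorization condition are covered through Nummelin splitting [16]. Put $\tau_A=\inf\{n\ge1:X_n\in A\}$, $\alpha=\mathbb E_A\tau_A$ and $X_{1:n}=(X_1,\dots,X_n)$. The length of a finite path $b$ is denoted by $|b|$. Unless otherwise indicated, $\mathbb P=\mathbb P_\nu$.

Cutting the trajectory after each visit to $A$ gives independent blocks $B_0=X_{1:\tau_A},B_1,B_2,\dots$, of which $B_1,B_2,\dots$ are identically distributed. Conversely, any such sequence of blocks, with an aperiodic length of finite mean, arises from an atomic chain whose state records the current block and the position in it.

On $\{\tau_A\le n\}$, the path $X_{1:n}$ consists of $B_0,\dots,B_N$ and a possibly empty unfinished segment $B^{(n)}$. Let $B_\infty$ be a path independent of the chain, with law given by
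$$\mathbb E F(B_\infty)=\frac1\alpha\,\mathbb E_A\sum_{k=0}^{\tau_A-1}F(X_{1:k}).$$
Summing over the values of $N$ and $|B^{(n)}|$ gives
$$\mathbb E[F(B_0,\dots,B_N,B^{(n)});\tau_A\le n]=\alpha\sum_{m\ge0}\mathbb E\Big[F(B_0,\dots,B_m,B_\infty);\ \sum_{k=0}^m|B_k|+|B_\infty|=n\Big].\tag{1}$$

### 2.2 U-statistics of the chain

Let $h$ be a symmetric kernel in $L^1(\mu\otimes\mu)$, with $h(x,\cdot)\in L^1(\mu)$ for every $x$. Set
$$U_n=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j),\qquad \theta=\iint h\,d\mu\,d\mu,$$
$$g(x)=\int h(x,y)\mu(dy)-\theta,\qquad \psi(x,y)=h(x,y)-\theta-g(x)-g(y).$$
For paths $b=(x_i)$ and $b'=(x'_j)$, define
$$G(b)=\sum_i g(x_i),\qquad D(b)=\sum_{i<j}\psi(x_i,x_j),\qquad \Psi(b,b')=\sum_{i,j}\psi(x_i,x'_j).$$
Tuples of blocks are identified with their concatenations. Kac's formula yields
$$\mathbb EG(B_1)=0,\qquad \mathbb E\Psi(b,B_1)=0\quad\text{for every }b.\tag{2}$$
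With $\sigma^2=\mathbb EG(B_1)^2/\alpha$, the standardized statistic is
$$T_n=\frac{\sqrt n\,(U_n-\theta)}{2\sigma}=L_n+Q_n,\qquad L_n=\frac{G(X_{1:n})}{\sigma\sqrt n},\qquad Q_n=\frac{D(X_{1:n})}{\sigma\sqrt n\,(n-1)}.$$
The constant $2\sigma$ is the $\sigma(h)$ of [4].

## 3 Second-order theory of Markovian U-statistics

### 3.1 Assumptions

$\mathbf H_1$ (Complete blocks.) The expectations $\mathbb E|B_1|^2$, $\mathbb EG(B_1)^4$, $\mathbb E\Psi(B_1,B_2)^2$ and $\mathbb E|D(B_1)|^{4/3}$ are finite.

$\mathbf H_2$ (Boundary segments.) The expectations $\mathbb E|B_0|$ and $\mathbb E|\Psi(B_0,B_\infty)|$ are finite. So are $\mathbb EG(B_k)^2$, $\mathbb E\Psi(B_k,B_1)^2$ and $\mathbb E|D(B_k)|$ for $k\in\{0,\infty\}$.

$\mathbf H_3$ (Cramér condition.) $\limsup_{|s|\to\infty}|\mathbb Ee^{isG(B_1)}|<1$.

Condition $\mathbf H_3$ is assumption $\mathbf A_6$ of [4], and it implies $\sigma>0$. Some smoothness assumption is unavoidable, since lattice sums have jumps of order $n^{-1/2}$.

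**Remark 1** (On the moment conditions). Suppose that $|h(x,y)|\le w(x)w(y)$ with $w\ge1$, and write $w(b)=\sum_iw(x_i)$. Then $\mathbf H_1$ and $\mathbf H_2$ hold whenever $\mathbb Ew(B_1)^4+\mathbb Ew(B_0)^2<\infty$. Indeed, $|g|\le Cw$, $|\psi|\le Cw\otimes w$ and $\mathbb Ew(B_\infty)^2\le\mathbb Ew(B_1)^3$.

For bounded kernels it therefore suffices that $\mathbb E_A\tau_A^4+\mathbb E_\nu\tau_A^2<\infty$. If $|h|$ is also bounded away from zero, this is less than Theorem 12 of [4] requires for the rate $n^{-1/2}$. For general kernels, the hypotheses of that theorem imply the first three conditions of $\mathbf H_1$. The within-block and boundary conditions are formulated differently there.

### 3.2 The Edgeworth expansion

Put
$$\beta=\frac{\mathbb E[|B_1|G(B_1)]}{\alpha},\qquad d=\frac{\mathbb ED(B_1)}{\alpha},\qquad \eta=\frac{\mathbb E[G(B_1)G(B_2)\Psi(B_1,B_2)]}{\alpha^2},$$
$$\kappa_1=\frac{\mathbb EG(B_0)+\mathbb EG(B_\infty)-\beta+d}{\sigma},\qquad \kappa_3=\frac{\alpha^{-1}\mathbb EG(B_1)^3-3\beta\sigma^2+3\eta}{\sigma^3}.$$
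Let $\Phi$ be the standard normal distribution function. The Edgeworth approximation and its Fourier–Stieltjes transform are
$$\mathcal E_n(x)=\Phi(x)-\frac{\Phi'(x)}{\sqrt n}\Big(\kappa_1+\frac{\kappa_3}{6}(x^2-1)\Big),\qquad \widehat{\mathcal E}_n(t)=e^{-t^2/2}\Big(1+\frac{\kappa_1it+\kappa_3(it)^3/6}{\sqrt n}\Big).$$

Fix a smooth even function $\vartheta$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Define the smoothed step functions
$$J(u)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int\vartheta(t)e^{itu}\frac{dt}{it},\qquad J_n(u)=J(t_nu),\qquad t_n=n^{1/6}.$$
Let $\Lambda_n$ be the event that $\tau_A\le n$ and that each of $B_0,\dots,B_N,B^{(n)}$ has length at most $n/4$.

The key result says that $Q_n$ may be treated as a first-order perturbation.

**Proposition 2** (Linearization). *Under $\mathbf H_1$–$\mathbf H_3$,*
$$\sup_x\Big|\mathbb P(T_n\le x)-\mathbb E\big[J_n(x-L_n)-Q_nJ_n'(x-L_n);\Lambda_n\big]\Big|=O(n^{-1}).$$

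The linearized expression is then evaluated by renewal theory.

**Proposition 3** (Low frequencies). *Under $\mathbf H_1$–$\mathbf H_3$, the function $\Delta_n(t)=\mathbb E[e^{itL_n}(1+itQ_n);\Lambda_n]-\widehat{\mathcal E}_n(t)$ satisfies*
$$|\Delta_n(t)|\le\frac{C}{n(1+|t|)}\quad(|t|\le t_n),\qquad |\Delta_n(t)-\Delta_n(0)|\le\frac{C|t|}{n}\quad(|t|\le1).$$

Together they give the main theorem.

**Theorem 4** (Edgeworth expansion). *Under $\mathbf H_1$–$\mathbf H_3$, there is $C<\infty$ such that, for all $n\ge2$,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P_\nu\Big(\frac{\sqrt n\,(U_n-\theta)}{2\sigma}\le x\Big)-\mathcal E_n(x)\Big|\le\frac Cn .$$

In particular, the Kolmogorov distance bounded in Theorem 12 of [4] equals
$$n^{-1/2}\sup_x\Phi'(x)\,|\kappa_1+\kappa_3(x^2-1)/6|+O(n^{-1}).$$
Neither stationarity, geometric ergodicity nor regularity of $h$ is needed. The order $n^{-1}$ is already attained by means of independent variables with a nonzero fourth cumulant.

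### 3.3 Optimality of the moment conditions

**Theorem 5** (Sharp exponents). *Select any one of the four conditions in $\mathbf H_1$ and lower its exponent by an arbitrarily small amount. There exist a chain and a kernel satisfying this weakened $\mathbf H_1$, together with $\mathbf H_2$ and $\mathbf H_3$, for which $\kappa_1,\kappa_3$ are well defined and*
$$n\sup_x|\mathbb P(T_n\le x)-\mathcal E_n(x)|\to\infty .$$

## 4 Studentization and the bootstrap

In this section we do not seek minimal moments.

$\mathbf H_4$ (Envelope and initial law.) The kernel has an envelope $w$ as in Remark 1, and $w(B_1)$ has moments of all orders. Either $\nu(A)=1$ or $\nu=\mu$.

By Kac's formula, $\theta$ and $\sigma$ are functionals of the law $P$ of $B_1$. Let $\widehat P$ be the empirical law of $B_1,\dots,B_N$, and set $\hat\theta=\theta(\widehat P)$ and $\hat\sigma=\sigma(\widehat P)$. We use the following variant of the regenerative block-bootstrap of [3, 4]. It reproduces both boundary segments and is centered at $\hat\theta$, because each of these features affects $\kappa_1$.

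1. Draw $B_0^*,B_1^*,\dots$ independently from $\widehat P$. If $\nu=\mu$, obtain $B_0^*$ instead by choosing an observation uniformly in $B_1,\dots,B_N$ and keeping its block from that observation onwards.
2. Concatenate the blocks and keep the first $n$ terms.
3. Compute $U_n^*$ and $\hat\sigma^*$ from this series in the same way as $U_n$ and $\hat\sigma$.

Write $\mathbb P^*$ for the probability given the data. Ratios with a zero or undefined denominator are set to zero.

**Theorem 6** (Second-order accuracy). *Under $\mathbf H_3$ and $\mathbf H_4$, for every $\varepsilon>0$,*

$$\text{(i)}\quad\sup_x\Big|\mathbb P^*\Big(\frac{\sqrt n(U_n^*-\hat\theta)}{2\hat\sigma}\le x\Big)-\mathbb P\Big(\frac{\sqrt n(U_n-\theta)}{2\sigma}\le x\Big)\Big|=O_{\mathbb P}(n^{-1}),$$

$$\text{(ii)}\quad\sup_x\Big|\mathbb P^*\Big(\frac{\sqrt n(U_n^*-\hat\theta)}{2\hat\sigma^*}\le x\Big)-\mathbb P\Big(\frac{\sqrt n(U_n-\theta)}{2\hat\sigma}\le x\Big)\Big|=O_{\mathbb P}(n^{-1+\varepsilon}).$$

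The corresponding rate in Theorem 16 of [4] is $O_{\mathbb P}(n^{-1/2})$. Our result requires the regeneration times to be observed; resampling of approximate blocks is not treated.

**Remark 7** (An example). Theorems 4 and 6 cover the sample variance of the M/M/1 waiting times simulated in [4], with the queue started empty or in equilibrium. One takes $w(x)=1+x^2$. Blocks of length two give $G(B_1)$ an absolutely continuous component, so $\mathbf H_3$ holds.

## Appendix: Technical proofs

We write $\lesssim$ for inequality up to a constant, and take $n$ large. Until the end of the proof of Theorem 4, we normalize $\sigma=1$.

For a real function $f$ and a probability $\lambda$, put
$$\mathsf s_\lambda(f)=\big(1-|\lambda(e^{if})|^2\big)^{1/2}.$$
This is the standard deviation of $e^{if}$, so
$$|\mathsf s_\lambda(f)-\mathsf s_\lambda(f')|\le\|f-f'\|_{L^2(\lambda)}.\tag{3}$$

### Two lemmas on independent variables

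Let $W_1,W_2,\dots$ be i.i.d. with law $\lambda$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Suppose that a real function $\gamma$ satisfies, for some $a\in(0,1/2]$,
$$\mathsf s_\lambda(s\gamma)\ge2a(|s|\wedge1)\qquad\text{for }|s|\le a\sqrt n.\tag{4}$$
A function of $W_1,\dots,W_m$ has *degree at most four* if it is a sum of integrable functions, each involving at most four of the variables.

**Lemma 8.** *Let $|s|\le a\sqrt n$ and $\|f-s\gamma\|\le a(|s|\wedge1)$. If $R$ has degree at most four, then*
$$\big|\mathbb E\,Re^{i\sum_{k\le m}f(W_k)}\big|\le Ce^{-cm(s^2\wedge1)}\,\mathbb E|R|,$$
*where $c,C>0$ depend only on $a$.*

*Proof.* By (3) and (4), $|\lambda(e^{if})|^2\le1-a^2(s^2\wedge1)$. Split the indices into five groups of size at least $\lfloor m/5\rfloor$, and let $E_j$ denote integration over group $j$. Every summand of $R$ misses a group, so $\prod_{j=1}^5(\mathrm{Id}-E_j)R=0$. Hence $R$ is a signed sum of 31 functions, each of which has $L^1$ norm at most $\mathbb E|R|$ and does not depend on some group. Integrate over that group first. ∎

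The next lemma allows a perturbation $\zeta$ of the linear part that is only square integrable. This is needed for the conditioning argument.

**Lemma 9.** *Let $\chi$ be symmetric, with $\lambda(\chi(v,\cdot))=0$ and $\|\chi(v,\cdot)\|\le K$ for all $v$. Let $M=\lfloor c_0n\rfloor$, where $0<c_0\le\min(1,a/(2K))$. For $q\in\mathbb R$ and centered $\zeta\in L^2(\lambda)$, set*
$$L=\frac1{\sqrt n}\sum_{k\le M}\gamma(W_k),\qquad Q=q+\frac1n\sum_{k\le M}\zeta(W_k)+\frac1{n^{3/2}}\sum_{k<l\le M}\chi(W_k,W_l).$$
*Then, with a constant depending only on $a,K,c_0$,*
$$\sup_x\big|\mathbb P(L+Q\le x)-\mathbb E[J_n(x-L)-QJ_n'(x-L)]\big|\lesssim\frac{1+\|\zeta\|^2}{n}+|q|\wedge q^2 .$$

*Proof.* Put $T=L+Q$ and $\delta=q^2+(1+\|\zeta\|^2)/n$, so that $\mathbb EQ^2\lesssim\delta$. By Lemma 8,
$$|\mathbb EQJ_n'(x-L)|\le\int_{|t|\le t_n}|\mathbb EQe^{itL}|\,dt\lesssim\sqrt\delta.$$
The quantity to be bounded is therefore $\lesssim1+\sqrt\delta$, which suffices if $|q|>1$ or $\|\zeta\|>a\sqrt n/2$. Assume from now on that neither inequality holds. We must prove a bound $C\delta$.

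For $m\le M$, let $\mathcal G_m=\sigma(W_l:l>m)$ and
$$R_m=n^{-3/2}\sum_{k<l\le m}\chi(W_k,W_l),\qquad R'_m=Q-R_m,\qquad Z_m=n^{-1/2}\sum_{m<l\le M}\chi(\cdot,W_l).$$
Given $\mathcal G_m$, the variable $R_m'$ is a constant plus $n^{-1}\sum_{k\le m}(\zeta+Z_m)(W_k)$. Thus, for $u\in[0,1]$ and $|t|\le an$, Lemma 8 applies conditionally to $e^{it(L+uR_m')}$, with $s=t/\sqrt n$, whenever
$$(|t|\vee\sqrt n)\,\|\zeta+Z_m\|\le an.\tag{5}$$
Since $\|Z_m\|\le MK/\sqrt n\le a\sqrt n/2$, condition (5) always holds for $|t|\le\sqrt n$.

*Step 1: expansion at low frequencies.* For $|t|\le\sqrt n$, take $m=m(t)=\lfloor M(1+|t|)^{-3/2}\rfloor$. Then
$$\mathbb ER_m^2\lesssim n^{-1}(1+|t|)^{-3},\qquad mt^2/n\ge c|t|^{1/2}-C.$$
Taylor's formula gives
$$e^{itQ}-1-itQ=e^{itR'_m}(e^{itR_m}-1-itR_m)-t^2\int_0^1\big(R_mR_m'+(1-u)R_m'^2\big)e^{ituR_m'}du .$$
Multiply by $e^{itL}$. Bound the first term by $t^2R_m^2/2$, and apply Lemma 8 conditionally to the integral. This yields
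$$\big|\mathbb Ee^{itL}(e^{itQ}-1-itQ)\big|\lesssim\delta t^2(1+|t|)^{-3}.$$
Integrating against $dt/|t|$, we obtain
$$\big|\mathbb EJ_n(x-T)-\mathbb E[J_n(x-L)-QJ_n'(x-L)]\big|\lesssim\delta.\tag{6}$$

*Step 2: frequencies up to a random cut-off.* Let $m_*=m(t_n/2)\asymp n^{3/4}$, $\mathcal G=\mathcal G_{m_*}$ and $Z=Z_{m_*}$. Define the $\mathcal G$-measurable variable
$$H=\frac{an}{2+\|\zeta\|+\|Z\|^2}.$$
For any set $I$ of indices and $u>0$, the bounded differences inequality gives
$$\mathbb P\Big(\Big\|\sum_{l\in I}\chi(\cdot,W_l)\Big\|>K|I|^{1/2}(1+u)\Big)\le e^{-u^2/2}.\tag{7}$$
In particular $\mathbb E\|Z\|^4\lesssim1$, and therefore
$$\mathbb P(H<t_n)\lesssim n^{-5/3},\qquad \mathbb EH^{-2}\lesssim\delta/n,\qquad \mathbb EH^{-1}\lesssim\delta.\tag{8}$$
We claim that, almost surely,
$$\int_{t_n/2\le|t|\le H}\big|\mathbb E[e^{itT}\mid\mathcal G]\big|\,\frac{dt}{|t|}\lesssim\frac1n.\tag{9}$$

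For $t_n/2\le|t|\le\sqrt n$, take $m=m(t)\le m_*$ and replace $e^{itR_m}$ by $1+itR_m$. As $R_m$ is independent of $\mathcal G_m\supset\mathcal G$, Lemma 8 bounds the conditional expectation by $C(e^{-c\sqrt{|t|}}+(n|t|)^{-1})$. This range contributes $O(n^{-1})$.

For $\sqrt n<|t|\le H$, take $m=\lceil\log^2n\rceil$. The event $\{\|Z_m-Z\|\le1\}$ belongs to $\mathcal G_m$ and is independent of $\mathcal G$. By (7) it has probability $1-O(n^{-2})$. On this event (5) holds, by the definition of $H$.

Order the edges $e=\{k,l\}$ of the complete graph on $\{1,\dots,m\}$, and put $y_e=\exp(itn^{-3/2}\chi(W_k,W_l))-1$. Since $|1+y_e|=1$, telescoping the product three times gives
$$\Big|e^{itR_m}-1-\sum_ey_e-\sum_{e<e'}y_ey_{e'}\Big|\le\sum_{e<e'<e''}|y_ey_{e'}y_{e''}|.$$
Three distinct edges form a forest or a triangle. For a forest, integrate out the leaves successively. For a triangle, first integrate out one vertex by Cauchy–Schwarz. In both cases,
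$$\mathbb E|y_ey_{e'}y_{e''}|\le(K|t|n^{-3/2})^3\lesssim n^{-3/2}.$$
The polynomial $1+\sum y_e+\sum y_ey_{e'}$ has degree at most four and is bounded by $Cm^4$. Lemma 8 now gives
$$|\mathbb E[e^{itT}\mid\mathcal G]|\lesssim m^4e^{-cm}+m^6n^{-3/2}+n^{-2}.$$
Since $H\le n$, (9) follows.

*Step 3: smoothing.* Let $\varpi(t)=(1-|t|)_+e^{-|t|}$ and $\Xi(u)=\int\varpi(t)e^{itu}dt$. Up to a constant, $\Xi$ is the convolution of the Fejér and Cauchy densities, so $\Xi(u)\ge c/(1+u^2)$. Since $J'$ is an even Schwartz function of integral one, $|\mathbb I_{\{u\ge0\}}-J(u)|\lesssim\Xi(u)$. Hence
$$|\mathbb P(T\le x)-\mathbb EJ(H(x-T))|\lesssim\mathbb E\,\Xi(H(x-T)).$$
On $\{H\ge t_n\}$, the function $\vartheta(t/H)-\vartheta(t/t_n)$ is supported in $t_n/2\le|t|\le H$. So (8) and (9) give
$$|\mathbb EJ(H(x-T))-\mathbb EJ_n(x-T)|\lesssim n^{-1}.$$
It remains to bound
$$\mathbb E\,\Xi(H(x-T))=\mathbb E\int H^{-1}\varpi(t/H)e^{it(x-T)}dt .$$
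On the support of the integrand we have $H^{-1}\le|t|^{-1}$. The part $|t|>t_n$ is thus $O(n^{-1})$ by (9).

For $|t|\le t_n$, replace $\varpi(t/H)e^{-itQ}$ by 1. By (8), the error is at most
$$Ct_n^2\,\mathbb E[H^{-2}+H^{-1}|Q|]\lesssim n^{1/3}(\delta/n+\delta/\sqrt n)\lesssim\delta.$$
Finally, $H^{-1}$ is a sum of functions of at most two of the $W_k$. By Lemma 8,
$$\int_{|t|\le t_n}|\mathbb EH^{-1}e^{-itL}|\,dt\lesssim\mathbb EH^{-1}\lesssim\delta .$$
Together with (6), these estimates prove the lemma. ∎

### Proof of Proposition 2

*Step 1: Cramér's condition at fixed lengths.* Partition the space of blocks, up to a null set, into at most countably many cells $\Gamma_j$ of positive probability. Choose them so that, on each cell, $|b|$ is constant and $|D(b)|+(\mathbb E\Psi(b,B_1)^2)^{1/2}$ is bounded. Put $\varphi_j(s)=\mathbb E[e^{isG(B_1)}\mid B_1\in\Gamma_j]$. We claim that, for some finite $r$,
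$$\limsup_{|s|\to\infty}\prod_{j\le r}|\varphi_j(s)|<1.$$
Otherwise there is a sequence $s_k\to\infty$ with $|\varphi_j(s_k)|\to1$ for every $j$. Pass to a subsequence along which every $\varphi_j(s_k)$ converges and $s_{k+1}-s_k\to\infty$. Then $e^{is_kG(B_1)}$ converges in probability to a constant on each cell. Hence $e^{i(s_{k+1}-s_k)G(B_1)}\to1$ in probability, contradicting $\mathbf H_3$.

Let $\Gamma=\Gamma_1\times\dots\times\Gamma_r$. Denote by $\pi>0$ the probability that $(B_1,\dots,B_r)\in\Gamma$, and by $\lambda$ the law of $(B_1,\dots,B_r)$ given this event. Under $\lambda$, the variable $G$ satisfies Cramér's condition, so it is nondegenerate and nonlattice. Consequently $\gamma=G-\lambda(G)$ satisfies (4), for all real $s$, with some $a>0$. Let $K_0$ be a common bound for $|D(b)|+(\mathbb E\Psi(b,B_1)^2)^{1/2}$ on the $r$ cells.

*Step 2: moments.* On $\{\tau_A\le n\}$, write $Q_n=Q^{(1)}+Q^{(2)}+Q^{(3)}$. After multiplication by $\sqrt n(n-1)$, the three terms are, respectively,
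$$\sum_{1\le k<l\le N}\Psi(B_k,B_l)+\sum_{k=1}^N\big\{\Psi(B_0,B_k)+\Psi(B^{(n)},B_k)+\mathbb ED(B_1)\big\},$$
$$\sum_{k=1}^N\{D(B_k)-\mathbb ED(B_1)\},\qquad\text{and}\qquad D(B_0)+D(B^{(n)})+\Psi(B_0,B^{(n)}).$$
Set them equal to zero elsewhere.

The events on the right of (1) are disjoint. For $F\ge0$, the left side of (1) is therefore at most $\alpha\,\mathbb E\max_{m\le n}F(B_0,\dots,B_m,B_\infty)$. By (2), the centered sums are martingales in $m$, given $B_0$ and $B_\infty$. The inequalities of Doob and von Bahr–Esseen yield
$$\|Q^{(1)}\|_2\lesssim n^{-1/2},\qquad\|Q^{(2)}\|_{4/3}\lesssim n^{-3/4},\qquad\|Q^{(3)}\|_1\lesssim n^{-3/2}.\tag{10}$$
The marginals of $\lambda$ have density at most $1/\pi$ with respect to the law of $B_1$. The same argument thus gives
$$\int\mathbb E[\Psi(v,X_{1:n})^2;\tau_A\le n]\,\lambda(dv)\lesssim n.\tag{11}$$

*Step 3: conditioning.* Arrange $B_1,B_2,\dots$ in consecutive groups of $r$ blocks, and call a group successful if it lies in $\Gamma$. Set
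$$K=1+8r^2K_0/\sqrt\pi,\qquad c_0=\min\{a/(2K),\ \pi/(32\alpha r)\},\qquad M=\lfloor c_0n\rfloor.$$
Let $W_1,\dots,W_M$ be the first $M$ successful groups. Let $\mathcal F$ be generated by their ranks, by $B_0$, and by all the other groups. Given $\mathcal F$, the $W_k$ are i.i.d. with law $\lambda$. All block lengths are $\mathcal F$-measurable, and hence so is the event
$$\Omega_n=\Lambda_n\cap\{W_M\text{ is completed by time }n\}.$$
We show that
$$\mathbb P(\Lambda_n^c)\lesssim n^{-1},\qquad\mathbb P(\Lambda_n\setminus\Omega_n)\lesssim n^{-2}.\tag{12}$$
The first probability is at most $\mathbb P(|B_0|>n/4)+n\,\mathbb P(|B_1|>n/4)$, which gives the first bound.

For the second, let $k_n=\lfloor n/(8\alpha r)\rfloor$. Outside an event of exponentially small probability, the first $k_n$ groups contain at least $M$ successes. In that case $\Lambda_n\setminus\Omega_n$ implies
$$\sum_{j=1}^{rk_n}\big(|B_j|\wedge(n/4)\big)\ge3n/4.$$
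When the partial sums first reach $n/4$ they are below $n/2$, so they must then increase by a further $n/4$. By the strong Markov property and Chebyshev's inequality, this has probability at most
$$\mathbb P\Big(\sum_{j=1}^{rk_n}|B_j|\ge n/4\Big)^2\lesssim n^{-2}.$$

*Step 4: conclusion.* On $\Omega_n$, take the Hoeffding decomposition in $W_1,\dots,W_M$ given $\mathcal F$. Then $L_n$ is the variable $L$ of Lemma 9 plus an $\mathcal F$-measurable shift. Moreover $Q_n$ has the form $Q$, with the following ingredients.

- The constant is $q=\mathbb E[Q_n\mid\mathcal F]$.
- The kernel $\chi$ is $n/(n-1)$ times the $\lambda$-degenerate part of $\Psi$. It satisfies $\sup_{v\in\Gamma}\|\chi(v,\cdot)\|\le K$.
- The function $\zeta$ is $\sqrt n/(n-1)$ times the $\lambda$-centered version of
$$v\mapsto D(v)-\lambda(\Psi(v,\cdot))+\mathbb E[\Psi(v,X_{1:n})\mid\mathcal F].$$

The first two terms of the last function belong to $L^2(\lambda)$, by the choice of the cells. So (11) and Jensen's inequality give $\mathbb E[\|\zeta\|^2;\Omega_n]\lesssim1$.

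The function $\omega(x)=|x|\wedge x^2$ satisfies $\omega(x+y+z)\le9(\omega(x)+\omega(y)+\omega(z))$, and $\omega(x)\le|x|^p$ for $1\le p\le2$. So (10) and Jensen's inequality give $\mathbb E[\omega(q);\Omega_n]\lesssim n^{-1}$. Integrating Lemma 9 over $\Omega_n$, we get
$$\sup_x\big|\mathbb P(T_n\le x,\ \Omega_n)-\mathbb E[J_n(x-L_n)-Q_nJ_n'(x-L_n);\Omega_n]\big|\lesssim n^{-1}.$$
Finally $|J_n|\lesssim1$ and $|J_n'|\lesssim n^{1/6}$. By Hölder's inequality, (10) and (12), we have $\mathbb E[|Q_n|;\Lambda_n\setminus\Omega_n]\lesssim n^{-5/4}$. At a cost $O(n^{-1})$, we may therefore remove $\Omega_n$ from the probability and replace it by $\Lambda_n$ in the expectation. ∎

### Proof of Proposition 3

Throughout, $s=t/\sqrt n$ with $|t|\le t_n$, and estimates are made on the circle $|z|=e^{-1/n}$. Put
$$\rho^2=|1-z|+s^2,\qquad p=1-ze^{-s^2/2}.$$
Then $|p|\asymp\rho^2\asymp n^{-1}+|\arg z|+s^2$. Hence, for $k>1$,
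$$\oint\rho^{-2k}|dz|\lesssim\Big(\frac{n}{1+t^2}\Big)^{k-1}.\tag{13}$$
For a function $R$ analytic in $|z|<1$, write $R\in\mathcal S^k$ if, uniformly in $n$,
$$|\partial_z^j\partial_s^lR|\lesssim\rho^{k-2j-l}\qquad\text{whenever }2j+l\le4.$$
Leibniz's rule gives $\mathcal S^k\mathcal S^{k'}\subset\mathcal S^{k+k'}$. If $R\in\mathcal S^2$ has no zero in the disc and $|R|\gtrsim\rho^2$, then $1/R\in\mathcal S^{-2}$. We also have $s\in\mathcal S^1$, $p\in\mathcal S^2$ and $p-(1-z)-s^2/2\in\mathcal S^4$.

Define
$$\mathbf e(b)=z^{|b|}e^{isG(b)}\mathbb I_{\{|b|\le n/4\}},\qquad f_k=\mathbb E\,\mathbf e(B_k)\quad(k=0,1,\infty),\qquad F=(1-f_1)/\alpha .$$

*Step 1: the renewal factor.* Let $Y=(|B_1|+G(B_1)^2)^{1/2}$, which belongs to $L^4$. In the power series of $z^{|B_1|}e^{isG(B_1)}$, the coefficient of $(z-1)^js^l$ is bounded by $Y^{2j+l}/(j!\,l!)$. Subtract the terms with $2j+l\le3$. For $2j+l\le4$, the derivative $\partial_z^j\partial_s^l$ of the remainder is bounded by $CY^4\rho^{4-2j-l}$. When $\rho Y\le1$, this follows by summing the series. When $\rho Y>1$, it follows by bounding the function and the polynomial separately, using $|z|\le1$.

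The truncation changes the expected derivative by at most
$$\mathbb E[Y^{2j+l};Y^2>n/4]\lesssim n^{-(4-2j-l)/2}\lesssim\rho^{4-2j-l}.$$
Taking expectations and writing $m_3=\mathbb EG(B_1)^3/\alpha$, we find
$$F-\big\{(1-z)+s^2/2+\beta is(1-z)-m_3(is)^3/6\big\}\in\mathcal S^4.$$
Equivalently, with $k_3=m_3-3\beta$,
$$F-\big\{p+\beta is\,p-k_3(is)^3/6\big\}\in\mathcal S^4.\tag{14}$$

Thus $|F|\gtrsim\rho^2$ when $\rho$ is below a small constant. For the other values of $\rho$, the same bound follows from $|s|\le n^{-1/3}$, from $|f_1-\mathbb Ez^{|B_1|}|\lesssim|s|+n^{-2}$, and from aperiodicity, which gives
$$c_A:=\inf_{|z|\le1}\Big|\sum_{k\ge0}\mathbb P(|B_1|>k)z^k\Big|=\inf_{|z|<1}\frac{|1-\mathbb Ez^{|B_1|}|}{|1-z|}>0.$$
The identity $F^{-1}=p^{-1}-(F-p)p^{-2}+(F-p)^2p^{-2}F^{-1}$ and (14) now yield
$$\frac1F=\frac{1-\beta is}{p}+\frac{k_3(is)^3}{6p^2}+R,\quad R\in\mathcal S^0,\qquad\text{and}\qquad F^{-k}-p^{-k}\in\mathcal S^{1-2k}\quad(k\ge1).\tag{15}$$

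Write $[z^j]$ for the coefficient of $z^j$, and let $R_j=[z^j]R$. For $n/2\le j\le n$, apply Cauchy's formula to $\partial_z^2R$ and to $\partial_z\partial_sR$. By (13),
$$|R_j|\lesssim n^{-2}\oint\rho^{-4}|dz|\lesssim\frac1{n(1+t^2)},\qquad|\partial_tR_j|\lesssim n^{-3/2}\oint\rho^{-3}|dz|\lesssim\frac1n.\tag{16}$$

*Step 2: the linear part.* Put $\ell=|B_0|+|B_\infty|$ and $V=G(B_0)+G(B_\infty)$. Both $\mathbb E\ell$ and $\mathbb EV^2$ are finite, since $\mathbb E|B_\infty|\le\mathbb E|B_1|^2$. By (1),
$$\mathbb E[e^{itL_n};\Lambda_n]=[z^n]\frac{f_0f_\infty}{F}=\mathbb E\Big[e^{isV}[z^{n-\ell}]F^{-1};\ |B_0|\vee|B_\infty|\le n/4\Big].$$
By (15),
$$[z^j]F^{-1}=e^{-js^2/2}\big\{1-\beta is+(j+1)k_3(is)^3/6\big\}+R_j.$$
Take $j=n-\ell\ge n/2$. By Taylor's formula, $e^{isV}$ times the explicit term differs from
$$e^{-t^2/2}\big\{1+n^{-1/2}\big((V-\beta)it+k_3(it)^3/6\big)\big\}$$
by at most $Cn^{-1}(1+\ell+V^2)t^2e^{-t^2/8}$. The restriction on the lengths may be removed from the expectation of this expression, because
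$$\mathbb E[1+|V|/\sqrt n;\ |B_0|\vee|B_\infty|>n/4]\lesssim n^{-1}.$$
By (16), the term $e^{isV}R_j$ is $O(n^{-1}(1+t^2)^{-1})$, and its derivative in $t$ is $O((1+|V|)/n)$. Therefore the function
$$\mathbb E[e^{itL_n};\Lambda_n]-e^{-t^2/2}\big\{1+n^{-1/2}\big((\mathbb EV-\beta)it+k_3(it)^3/6\big)\big\}\tag{17}$$
satisfies both bounds claimed for $\Delta_n$.

*Step 3: the quadratic part.* Set
$$\widetilde D=\mathbb E[D(B_1)\mathbf e(B_1)],\qquad\widetilde\Psi_k=\mathbb E[\Psi(B_k,B_1)\mathbf e(B_k)\mathbf e(B_1)]\quad(k=0,2,\infty).$$
Use (1) and the identity $\sum_m\binom mjf_1^{m-j}=(1-f_1)^{-j-1}$ to obtain
$$\sqrt n(n-1)\,\mathbb E[e^{itL_n}(Q^{(1)}+Q^{(2)});\Lambda_n]=[z^n]\Big(\frac{\eta(is)^2+N_1}{F^3}+\frac{d+N_2}{F^2}\Big),\tag{18}$$
where
$$N_1=\frac{f_0f_\infty\widetilde\Psi_2}{\alpha^2}-\eta(is)^2,\qquad N_2=\frac{f_0f_\infty\widetilde D+f_\infty\widetilde\Psi_0+f_0\widetilde\Psi_\infty}{\alpha}-d .$$
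From $|z^j-1|\le\min(2,j|1-z|)$, $n^{-1}\lesssim\rho^2$ and the moment assumptions, we get
$$\|\mathbf e(B_1)-1-isG(B_1)\|_2\lesssim\rho^2,\qquad\|\mathbf e(B_1)-1\|_4\lesssim\rho,$$
$$\|\partial_z\mathbf e(B_1)\|_2\lesssim1,\qquad\|\partial_z\mathbf e(B_1)\|_4\lesssim\sqrt n.$$
For $k\in\{0,\infty\}$, we get in the same way
$$|f_k-1|\lesssim\rho,\qquad|\partial_zf_k|\lesssim1,\qquad\|\partial_z\mathbf e(B_k)\|_2\lesssim\sqrt n.$$
By (2), we may subtract 1 from $\mathbf e(B_1)$ and from $\mathbf e(B_2)$ wherever they occur in $\widetilde\Psi_k$. Hölder's inequality, with exponents $4/3$ and $4$ for $\widetilde D$, then gives
$$|N_1|\lesssim\rho^3,\qquad|\partial_zN_1|\lesssim\rho,\qquad|N_2|\lesssim\rho,\qquad|\partial_zN_2|\lesssim\sqrt n.$$

In view of (15), the function on the right of (18) differs from $\eta(is)^2p^{-3}+dp^{-2}$ by a function whose $z$-derivative is $\lesssim\rho^{-5}+\sqrt n\rho^{-4}\lesssim\sqrt n\rho^{-4}$. By Cauchy's formula and (13), the $n$th coefficient of this difference is $O(\sqrt n/(1+t^2))$.

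We have $[z^n]p^{-3}=\binom{n+2}2e^{-t^2/2}$ and $[z^n]p^{-2}=(n+1)e^{-t^2/2}$. Also $\|Q^{(3)}\|_1\lesssim n^{-3/2}\lesssim n^{-1}(1+t^2)^{-1}$. Hence
$$\mathbb E[e^{itL_n}Q_n;\Lambda_n]=\frac{e^{-t^2/2}}{\sqrt n}\Big(\frac{\eta(it)^2}{2}+d\Big)+O\Big(\frac1{n(1+t^2)}\Big).$$
Multiplying by $it$ and combining with (17) proves the proposition. ∎

### Proof of Theorem 4

The difference between the expectation in Proposition 2 and $\int J_n(x-y)\,d\mathcal E_n(y)$ equals
$$\frac{\Delta_n(0)}2+\frac1{2\pi}\,\mathrm{p.v.}\!\int\vartheta(t/t_n)e^{itx}\Delta_n(-t)\frac{dt}{it}.$$
This is $O(n^{-1})$ uniformly in $x$, by Proposition 3 and the boundedness of $\int_{-1}^1\sin(tx)\,dt/t$. Moreover,
$$\Big|\int J_n(x-y)\,d\mathcal E_n(y)-\mathcal E_n(x)\Big|\le\int_{|t|\ge t_n/2}|\widehat{\mathcal E}_n(t)|\frac{dt}{|t|}\lesssim n^{-1}.$$
Proposition 2 concludes the proof, small values of $n$ being absorbed in the constant. ∎

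**Remark 10** (Uniformity). All constants above, including the threshold for $n$, depend only on upper bounds for $r$, $K_0$ and the moments in $\mathbf H_1$–$\mathbf H_2$, and on positive lower bounds for $\sigma$, $\pi$, $a$ and $c_A$. Once the cells are chosen, Cramér's condition enters only through (4), that is, for $|s|\le a\sqrt n$.

### Proof of Theorem 5

In each example $h(x,y)=g(x)+g(y)+\psi(x,y)$. The block $B_0$ consists of a single extra state at which $g$ and $\psi$ vanish. The parameter $p$ is taken below the critical exponent and as close to it as required. The hypotheses are immediate from the constructions, and $\kappa_1=\kappa_3=0$ by symmetry.

*The block length.* Let $\mathbb P(|B_1|\ge k)=k^{-p}$, with $1<p<2$, and let $\psi=0$. Let $g$ be an independent standard normal mark at the last position of each block, and zero elsewhere. Given the lengths, $T_n$ is centered normal with variance $v=\alpha N/n$. For $f(x)=(x^4/3-x^2+1/4)e^{-x^2/2}$ and standard normal $Z$,
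$$\mathbb Ef(\sqrt vZ)=(1+v)^{-1/2}\Big(\frac v{1+v}-\frac12\Big)^2 .$$
This is nonnegative, vanishes at $v=1$, and is bounded away from zero on $[0,1/2]$. We have $v\le1/2$ whenever one of the first $\lfloor n/(2\alpha)\rfloor$ blocks is longer than $n$. Thus
$$\|f'\|_1\sup_x|\mathbb P(T_n\le x)-\Phi(x)|\ge\mathbb Ef(T_n)\gtrsim n^{1-p}\gg n^{-1}.$$

*The other three exponents.* In each example below, $T_n$ is conditionally a multilinear polynomial of degree at most two in independent symmetric signs. Suppose that one of its coefficients has modulus at least $2\log n$. Then Bonami's inequality $\mathbb ET^4\le81(\mathbb ET^2)^2$ and the Paley–Zygmund inequality show that $|T_n|\ge\log n$ with conditional probability bounded below. Since $1-\Phi(\log n)=o(n^{-1})$, it suffices that such a coefficient occur with probability $\gg n^{-1}$.

- For $G$, take i.i.d. observations and $\psi=0$. Let $g(X_i)$ be symmetric with $\mathbb P(|g(X_i)|>x)=x^{-p}$ for $x\ge1$, where $3<p<4$. The probability has order $n(\sqrt n\log n)^{-p}$.
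- For $\Psi$, take i.i.d. triples $(Z,U,\epsilon)$ with independent components: a standard normal variable, a uniform point on a circle and a symmetric sign. Let $g=Z$ and $\psi=\epsilon\epsilon'\,\mathrm{dist}(U,U')^{-1/p}$, with $\psi=0$ when $U=U'$, where $4/3<p<2$. The distances between points are pairwise independent, so the probability has order $n^2(n^{3/2}\log n)^{-p}$.
- For $D$, let blocks have length one or two with equal probabilities, and let $g$ be as in the first example. Give each block an independent symmetric mark $\xi$, shared by its states, with $\mathbb P(|\xi|>x)=x^{-p}$ for $x\ge1$, where $1<p<4/3$. Let $\psi(x,y)$ be the common mark if $x$ and $y$ carry the same one, and zero otherwise. Then $\Psi(B_1,B_2)=0$ almost surely, and the probability has order $n(n^{3/2}\log n)^{-p}$.

In each case the probability is $\gg n^{-1}$. ∎

### Proof of Theorem 6

*Step 1: smooth functionals.* Call a functional of the block law *regular* if it has the form $\mathsf V(P)=\Theta(P^{\otimes k}F)$. Here $F$ is vector-valued and bounded by $C\prod_jw(b_j)^C$, and $\Theta$ is smooth near the true value of its argument. Substituting Kac's formula in the definitions and expanding the products shows that $\theta,\sigma,\kappa_1,\kappa_3$ are regular, for either initial law in $\mathbf H_4$.

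Let $P_m$ be the empirical law of $m$ blocks. In the von Mises expansion of $P_m^{\otimes k}F$ (see [17], Chapter 6), a term with $j$ factors $P_m-P$ has $L^q$ norm $O(m^{-j/2})$ for every even $q$. Indeed, when its $q$th power is expanded, every summand with an unrepeated index has mean zero.

Taylor's formula and a union bound now show that, outside an event of probability $O(n^{-1})$,
$$|\mathsf V(P_m)-\mathsf V(P)-P_m\mathsf V_P'|\le n^{-1+\varepsilon}\qquad\text{for all }n/(2\alpha)\le m\le n.\tag{19}$$
The influence function $\mathsf V'_P$ is centered and bounded by $Cw(b)^C$. The constants depend on $P$ only through finitely many moments of $w(B_1)$, as long as $P^{\otimes k}F$ stays near its true value. By (19) and Kolmogorov's maximal inequality,
$$\mathsf V(\widehat P)-\mathsf V(P)=O_{\mathbb P}(n^{-1/2}).\tag{20}$$

*Step 2: the bootstrap chain.* Given the data, the bootstrap series is an atomic chain with block law $\widehat P$, started in the same way as $X$. We check the conditions of Remark 10. Choose the cells so that $w(b)$ is bounded on each of them.

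By the law of large numbers and Remark 1, the bounds on the moments and on $K_0$, $\pi$ and $\sigma$ hold for $\widehat P$ with probability tending to one. The same is true of $c_A$, since Scheffé's lemma gives $\sum_k|\widehat P(|b|>k)-P(|b|>k)|\to0$.

It remains to check (4). Let $\hat\lambda,\hat\mu,\widehat G$ be the analogues of $\lambda,\mu,G$ under $\widehat P$. The function $G$ is bounded on the cells. Hoeffding's inequality, with a union bound over the cell counts and over a grid of mesh $1/n$, gives
$$\sup_{|s|\le\sqrt n}|\hat\lambda(e^{isG})-\lambda(e^{isG})|\to0\quad\text{in probability}.$$
For $|s|\le1$, the quantity
$$s^{-2}\mathsf s_{\hat\lambda}(sG)^2=\iint s^{-2}\big\{1-\cos\big(s(G(v)-G(v'))\big)\big\}\,\hat\lambda(dv)\hat\lambda(dv')$$
converges uniformly to its analogue under $\lambda$, by equicontinuity. So, with probability tending to one, $\mathsf s_{\hat\lambda}(sG)\ge a(|s|\wedge1)$ for all $|s|\le\sqrt n$.

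Next,
$$\widehat G(b)-G(b)=\frac{\sum_{l=1}^N\Psi(b,B_l)}{\sum_{l=1}^N|B_l|}+|b|\,\{\hat\mu(g)+\theta-\hat\theta\}.$$
The term in braces is $O_{\mathbb P}(n^{-1/2})$ by (20). Doob's inequality given $B_k$, with the term $l=k$ set aside, yields
$$\mathbb E\sum_{k=1}^N\Big(\sum_{l=1}^N\Psi(B_k,B_l)\Big)^2\lesssim n^2.$$
Hence, for every $\delta>0$, we have $\|\widehat G-G\|_{L^2(\hat\lambda)}\le C_\delta/\sqrt n$ with probability at least $1-\delta$ for large $n$. On these events, (3) shows that the bootstrap chain satisfies (4) with $a$ replaced by $\min\{a/4,a/(2C_\delta)\}$.

The expansion of Theorem 4 therefore holds under $\mathbb P^*$, with remainder $O_{\mathbb P}(n^{-1})$ and coefficients $\kappa_1(\widehat P),\kappa_3(\widehat P)$. Assertion (i) follows from (20).

*Step 3: studentization.* We use the classical reduction to a modified kernel; compare [10]. Enlarge the state so that it records the current block and the position in it. Let $u$ equal $\alpha\sigma_P'(b)/\sigma$ at the last position of a block $b$, and zero elsewhere. Then $\mu(u)=0$.

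Rosenthal's inequality for the block sums and a union bound give the following estimates outside an event of probability $O(n^{-1})$:

- $\max_{k\le n}w(B_k)^C\le n^\varepsilon$, for any fixed $C$;
- $N-n/\alpha$ and the centered sums of $g$, $u$ and $gu$ over $X_{1:n}$ are $O(n^{1/2+\varepsilon})$.

The moment bound of Step 1 similarly gives $Q_n=O(n^{-1/2+\varepsilon})$ outside such an event. Combining these estimates with (19),
$$\frac{\hat\sigma}{\sigma}=1+\frac1n\sum_{i\le n}u(X_i)+O(n^{-1+2\varepsilon}).$$
Consequently,
$$\frac{\sqrt n(U_n-\theta)}{2\hat\sigma}=T_n-\frac1{\sigma n^{3/2}}\sum_{i,j\le n}g(X_i)u(X_j)+O(n^{-1+3\varepsilon})=\widetilde T_n-\frac{\mu(gu)}{\sigma\sqrt n}+O(n^{-1+3\varepsilon}).$$
Here $\widetilde T_n$ is the standardized U-statistic with kernel $h-g\otimes u-u\otimes g$. This kernel has the same $\theta$ and $g$ as $h$, and it has an envelope whose block sums are at most $Cw(b)^C$. So Theorem 4 applies to it, with the same cells.

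An Edgeworth approximation has a bounded derivative. The studentized statistic therefore has an expansion of the form $\mathcal E_n$, with remainder $O(n^{-1+3\varepsilon})$. Its coefficients are those of $\widetilde T_n$, with $\mu(gu)/\sigma$ subtracted from the first. They are again regular functionals, because $\sigma'_P$ is a linear combination of partial integrals of $F$ with regular coefficients.

All these estimates are uniform in the sense of Remark 10 and (19). By Step 2, they also hold under $\mathbb P^*$, with constants bounded in probability. Comparing the coefficients by (20), and replacing $\varepsilon$ by $\varepsilon/3$, proves (ii). ∎
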